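# Budget-Independent Approximation for Maximin Information Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *maximin information access*: choose $K$ seeds in a social network so that the user least likely to receive a message is as likely as possible to receive it. Earlier work gives hardness results, heuristics, and guarantees that exceed the budget, hold only on average over seed sets, or deteriorate with $K$. We determine the best polynomial-time guarantee on undirected networks, up to a constant factor. If the optimal access is $\mathrm{OPT}$, local search on a reachability surrogate finds $K$ seeds with access at least $\mathrm{OPT}^2/4-\xi$, in time polynomial in the network size and $1/\xi$. Conversely, for every small constant $\beta$, it is NP-hard to distinguish $\mathrm{OPT}\ge\beta$ from $\mathrm{OPT}\le4\beta^2$. When $\mathrm{OPT}=1-\delta$, the same algorithm attains access $1-O(\delta\log(e/\delta))-\xi$. The analysis rests on a new pigeonhole principle for percolation.

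## 1. Introduction

Job openings and public health advice often travel by word of mouth. An agency can inform a few users directly (the *seeds*) and rely on the network to reach the others. Influence maximization chooses the seeds that reach the most users in expectation (Kempe et al., 2003), which may leave some users with almost no chance of being informed. Fish et al. (2019) therefore proposed maximizing the smallest probability with which any user is reached. We call this probability the *access* of the seed set.

The maximin objective is not submodular. Fish et al. proved hardness results for it and studied greedy heuristics, leaving open what an efficient algorithm can guarantee. General methods for maximizing a minimum of submodular functions do not answer this question. They use logarithmically more seeds (Krause et al., 2008), require far fewer objectives than seeds (Udwani, 2018), or protect each user only on average over a random seed set (Becker et al., 2022).

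A baseline comes from the work of Vaswani et al. (2017) on online influence maximization. They describe a diffusion only by its *pairwise reachabilities*, which record who reaches whom once it has ended, and they optimize a sum of maxima of these quantities. Their surrogate can lose a factor $K$. Combined with $K$-center clustering (Ceccarello et al., 2017), it gives access of order $(\mathrm{OPT}/K)^2$ on undirected networks. We know of no better earlier guarantee for a single set of $K$ seeds.

We remove the dependence on $K$. We take the expected number of live components that the seeds meet, which gives a surrogate whose marginal gains are exactly the users' probabilities of being missed (Section 3). A pigeonhole principle then shows that every local optimum of this surrogate has access at least $\mathrm{OPT}^2/4$. The resulting algorithm needs only samples of the diffusion (Section 4). In Section 5, we state its guarantee and show that the quadratic dependence is optimal. Section 6 discusses implementation.

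## 2. Maximin Information Access

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes and $m$ edges. A diffusion model is a distribution over sets of *live* edges. In the independent cascade (IC) model, each edge is live independently with its own probability.

We write $X\leftrightarrow Y$ if a path of live edges, possibly of length zero, joins the node sets $X$ and $Y$. Otherwise we write $X\nleftrightarrow Y$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ by $S+v$ and $S-v$.

A fixed, possibly empty, set $S_0$ holds the information already. For a seed set $S$, define
$$F(S,v)=P(v\leftrightarrow S_0\cup S),\qquad W(S)=\min_{v\in\mathcal V}F(S,v).$$
Given $K\ge1$, the goal is to approximate $\mathrm{OPT}=\max_{|S|\le K}W(S)$.

Let $E_X$ be the set of live edges in the components that meet $X$. Our analysis uses the diffusion model only through the following property.

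**Assumption 1.** With positive probability, no edge is live. Moreover, for disjoint $X,Y\subseteq\mathcal V$, conditionally on $X\nleftrightarrow Y$, any two functions of $(E_X,E_Y)$ that are nondecreasing in $E_X$ and nonincreasing in $E_Y$ are nonnegatively correlated.

Van den Berg, Häggström and Kahn (2006) proved this correlation inequality for independent edges and for random-cluster measures with $q\ge1$. For independent edges, the case $Y=\emptyset$ is Harris's inequality. Thus the IC model satisfies Assumption 1 when all edge probabilities are below one. Our bounds extend to edges of probability one by continuity.

## 3. Surrogate Objective

Let $p_{u,v}=P(u\leftrightarrow v)$, and suppose for now that $S_0=\emptyset$. Vaswani et al. replace $F(S,v)$ by $\max_{u\in S}p_{u,v}$, which lies between $F(S,v)/K$ and $F(S,v)$. By Harris's inequality, $-\ln p_{u,v}$ satisfies the triangle inequality. A 2-approximation for $K$-center therefore has access at least $(\mathrm{OPT}/K)^2$. The factor $K$ is lost at users who have many weak connections to the seeds.

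Our surrogate retains these connections. It can be written in a similar form, with the maximum inside the expectation and each user weighted by the inverse size of its live component $C(v)$. For general $S_0$, our surrogate is
$$f(S)=\sum_{v\in\mathcal V}\mathbb E\left[\frac{\mathbf 1(v\nleftrightarrow S_0)}{|C(v)|}\,\max_{u\in S}\mathbf 1(u\leftrightarrow v)\right],\qquad f(\emptyset)=0 .$$
Its basic properties are proved in Appendix A.

**Theorem 1.** *For every diffusion model, $f$ is monotone and submodular, and $0\le f(S)\le|S|$. Moreover:*

1. $f(S+v)-f(S)=1-F(S,v)$.
2. *If $v\notin S$, $U=S+v$ and $u\in U$, then $f(U-u)-f(S)=F(U-u,u)-F(S,v)$.*

Suppose that no exchange of one seed increases $f(S)$. By part 2, every user $v$ then has access at least $\max_{u\in U}F(U-u,u)$, where $U=S+v$. We therefore need to show that, among any $K+1$ users, one is likely to be reached by the others.

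In a deterministic network this is the pigeonhole principle: if $K$ nodes reach $K+1$ users, two of those users share a component. The next theorem, proved in Appendix B, is its probabilistic form.

**Theorem 2.** *Suppose Assumption 1 holds. Let $U,O\subseteq\mathcal V$ satisfy $|U|>|O|$ and $F(O,u)\ge\beta>0$ for every $u\in U$. Put*
$$\delta=1-\beta,\qquad a=\max_{u\in U}F(U-u,u).$$
*Then:*

1. *$a\ge C\beta^2/4$ for every $C\in[1,1/\beta]$ with $C|O|<|U|$. In particular, $a\ge\beta^2/4$.*
2. $1-a\le\delta\,|U|/(|U|-|O|)$.
3. *$1-a\le2e\,\delta\ln(e/\delta)$, where the right side is $0$ if $\delta=0$.*

Some assumption on the model is necessary. Suppose the live edges form a uniformly random matching of $O$ into $U$, with $|U|=|O|+1$. Then we may take $\beta=1-1/|U|$, but $a=0$.

## 4. Algorithm

Our algorithm, `AddDrop`, repeatedly adds the worst-off user to the seed set and then drops the most redundant seed. We allow it a budget $K'\ge K$, the main case being $K'=K$. If $|\mathcal V\setminus S_0|\le K'$, we seed everyone instead.

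> **Algorithm 1: `AddDrop`**
>
> **Input:** budget $K'$, accuracy $\xi\in(0,1)$, failure probability $\zeta\in(0,1)$.
>
> 1. Set $N=\lceil4K'/\xi\rceil$ and $M=\lceil32\xi^{-2}\ln(2n^2N/\zeta)\rceil$.
> 2. Choose any $S\subseteq\mathcal V\setminus S_0$ with $|S|=K'$.
> 3. Repeat at most $N$ times:
>    - Draw $M$ fresh diffusions, and let $\widehat F$ denote empirical frequencies.
>    - Choose $v\notin S_0\cup S$ minimizing $\widehat F(S,v)$, and set $U=S+v$.
>    - Choose $u\in U$ maximizing $\widehat F(U-u,u)$.
>    - If $\widehat F(U-u,u)\le\widehat F(S,v)+\xi/2$, return $S$. Otherwise set $S\leftarrow U-u$.
> 4. Return $S$.

The algorithm never uses the edge probabilities. From each diffusion it needs only the indicators $\mathbf 1(u\leftrightarrow w)$ for $u\in S_0\cup U$ and $w\in\mathcal V$. This is the pairwise influence feedback of Vaswani et al.

The drop step matters. Join a center to nodes $o_1,\dots,o_K$ by edges of probability $q=1-(1-\beta)^{1/K}$, and attach a leaf to each $o_i$ by an edge of probability $\beta<1$. Seeding the $o_i$ gives access $\beta$. Starting at the center and only adding worst-off users seeds $K-1$ leaves, and the last leaf has access $q\beta=O(1/K)$.

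## 5. Approximation Bound

Theorems 1 and 2 give our main result, proved in Appendix C.

**Theorem 3.** *Consider the IC model on an undirected graph, or any model satisfying Assumption 1. Let $\mathrm{OPT}>0$ be the optimum for budget $K$, and let $\delta=1-\mathrm{OPT}$. With probability at least $1-\zeta$, `AddDrop` with $K'=K$ returns $K$ seeds satisfying both*
$$W(S)\ge\frac{\mathrm{OPT}^2}{4}-\xi$$
*and*
$$1-W(S)\le\delta\cdot\min\left\{K+1,\ 2e\ln\frac e\delta\right\}+\xi .$$
*For any budget $K'\ge K$, with the same probability,*
$$W(S)\ge\frac{\mathrm{OPT}}4\min\left\{1,\frac{K'}K\mathrm{OPT}\right\}-\xi,\qquad 1-W(S)\le\frac{K'+1}{K'+1-K}\,\delta+\xi .$$
*In the IC model, the running time is $O\big(K'(n+m)\,\xi^{-3}\log(n/(\xi\zeta))\big)$.*

None of these guarantees depends on $n$. For example, $2K$ seeds bring every user's failure probability within twice the optimum for $K$ seeds, up to the error $\xi$.

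The quadratic dependence on $\mathrm{OPT}$ cannot be improved. The following statement, proved in Appendix D, is a gap version of the hardness shown by Fish et al.

**Theorem 4.** *For every fixed rational $\beta\in(0,1/52]$, it is NP-hard to distinguish $\mathrm{OPT}\ge\beta$ from $\mathrm{OPT}\le4\beta^2$. This holds in the IC model with $S_0=\emptyset$, maximum degree five, and all edge probabilities equal to $\beta$.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best access obtainable in polynomial time under the promise $\mathrm{OPT}\ge\beta$ is $\Theta(\beta^2)$.

Theorem 2 is also tight in its own right. Its constant $1/4$ is optimal as $\beta\to0$, and the logarithm in part 3 cannot be removed (Appendix E).

We now outline the proof of Theorem 2. Order the nodes of $O$, and credit each component that avoids $S_0$ to its first node in $O$. This expresses $F(O,u)-P(u\leftrightarrow S_0)$ exactly as a sum of restricted pairwise reachabilities, so no factor $K$ is lost. These reachabilities form a matrix with more rows than columns. By Assumption 1, two users with weight in the same column also reach each other. If $a$ were too small, a charging argument would assign a full column to every row, which is impossible.

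For parts 2 and 3, we condition each reachability on the user being separated from the other users. A telescoping product then limits how much a user can depend on nodes that are tied closely to someone else.

## 6. Practical Implementation

### 6.1 Unknown Optimum

To obtain relative error $\varepsilon\in(0,1)$, run `AddDrop` with $\xi=2^{-j}$ and failure probability $\zeta2^{-j}$ for $j=1,2,\dots$. Stop when the final estimate satisfies $\widehat F(S,v)\ge2\xi/\varepsilon$.

By the estimates in Appendix C, we then have $W(S)\ge\xi/\varepsilon$, and hence $(1+\varepsilon)W(S)\ge\mathrm{OPT}^2/4$. The test succeeds once $\xi\le\varepsilon\,\mathrm{OPT}^2/12$. The total time is therefore polynomial in $n$, $1/\varepsilon$, $1/\mathrm{OPT}$ and $\log(1/\zeta)$.

### 6.2 Oracle Complexity

The polynomial dependence on $1/\mathrm{OPT}$ comes only from sampling. Given an oracle for $F$, make an exchange whenever $F(S,v)<(1-\varepsilon)a$, where $a=\max_{u\in U}F(U-u,u)$.

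Let $\Phi(S)=K-f(S)\ge0$. Adding the seeds one at a time and applying Theorem 1 gives $\Phi(S)\le Ka$. Each exchange lowers $\Phi$ by more than $\varepsilon a$, which is at least both $\varepsilon\Phi/K$ and $\varepsilon\,\mathrm{OPT}^2/4$. The search therefore stops after
$$O\left(\frac K\varepsilon\log\frac{2K}{\varepsilon\,\mathrm{OPT}}\right)$$
exchanges, with $W(S)\ge(1-\varepsilon)\mathrm{OPT}^2/4$.

## 7. Related Work

Fish et al. (2019) introduced the problem, and the add step of our algorithm is their myopic heuristic. Tsang et al. (2019) study a maximin objective over groups. Becker et al. (2022) obtain a ratio close to $1-1/e$ for distributions over seed sets, although the set actually drawn may neglect some users. Our guarantee holds for one set and all users simultaneously.

The closest algorithmic result is that of Ceccarello et al. (2017). They maximize $\min_v\max_{u\in S}p_{u,v}$ and attain essentially the square of its optimum. That optimum can be a factor $K$ below $\mathrm{OPT}$. Bhaskara et al. (2024) use $K$-center methods for the related problem of improving access by adding edges. Comparing $K+1$ users with $K$ optimal centers is the classical argument of Gonzalez (1985) and Hochbaum and Shmoys (1985).

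Khanna and Lucier (2014) showed that undirected networks also permit a better approximation of total influence. Symmetry is essential to our result as well. With small edge probabilities, the directed problem encodes asymmetric $K$-center, which has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ (Chuzhoy et al., 2005).

Our probabilistic tools are the conditional correlation inequalities of van den Berg and Kahn (2001) and van den Berg et al. (2006). Lemma 1 below is due to Kozma and Nitzan (2024), and we include its short proof. To our knowledge, Theorem 2 is new.

## 8. Conclusion

We showed that the approximation threshold for maximin information access on undirected networks is $\Theta(\mathrm{OPT}^2)$, whatever the budget and the network size. A local search that sees only pairwise reachability feedback attains it. Two questions remain. The optimal constant for small $\mathrm{OPT}$ lies between $1/4$ and $4$. We also do not know whether the largest failure probability can be approximated within a constant factor using exactly $K$ seeds.

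# Appendices

## A. Proof of Theorem 1

In each diffusion, a component that meets $S$ and avoids $S_0$ contributes exactly one to the sum defining $f(S)$. All other components contribute zero. Hence $f(S)$ is the expected number of such components, and $0\le f(S)\le|S|$.

Adding $v$ increases this number by one exactly when $v\nleftrightarrow S_0\cup S$. This proves part 1. The marginal gain $1-F(S,v)$ is nonnegative and nonincreasing in $S$, so $f$ is monotone and submodular. Part 2 follows from
$$f(S)+1-F(S,v)=f(U)=f(U-u)+1-F(U-u,u).\qquad\blacksquare$$

## B. Proof of Theorem 2

We may assume that $S_0$, $U$ and $O$ are pairwise disjoint:

- If $U$ meets $S_0$, then $a=1$ and there is nothing to prove.
- A node of $O\cap S_0$ can be deleted from $O$.
- A node of $O\cap U$ can be deleted from both sets and added to $S_0$. This preserves $F(O,u)$ and $F(U-u,u)$ for every remaining $u$.

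These operations preserve $C|O|<|U|$ and do not increase $|U|/(|U|-|O|)$.

Write $O=\{o_1,\dots,o_k\}$ and $A_i=\{o_1,\dots,o_i\}$, with $A_0=\emptyset$.

### B.1 The Quadratic Bound

Let $D_i$ be the event $o_i\nleftrightarrow S_0\cup A_{i-1}$. For $u\in U$, define
$$
\begin{aligned}
r_{ui}&=P(D_i,\ o_i\leftrightarrow u), & h_{ui}&=P(D_i,\ o_i\leftrightarrow U-u),\\
c_{ui}&=P(D_i,\ o_i\leftrightarrow u,\ o_i\leftrightarrow U-u), & y_{ui}&=r_{ui}-c_{ui}.
\end{aligned}
$$

Assumption 1 with $X=\{o_i\}$ and $Y=S_0\cup A_{i-1}$ gives $c_{ui}P(D_i)\ge r_{ui}h_{ui}$. Also, $y_{vi}$ is the probability that $D_i$ holds and $C(o_i)\cap U=\{v\}$. These events are disjoint for different $v$. Therefore
$$c_{ui}\ge r_{ui}h_{ui},\qquad h_{ui}\ge\sum_{v\in U-u}y_{vi}.\tag{1}$$

Let $s_u=P(u\leftrightarrow S_0)$. For fixed $u$, the events $\{D_i,\ o_i\leftrightarrow u\}$ partition the event $\{u\leftrightarrow O,\ u\nleftrightarrow S_0\}$. Hence
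$$F(O,u)=s_u+\sum_ir_{ui},\qquad F(U-u,u)\ge s_u+\sum_ic_{ui}.\tag{2}$$

Put $\theta=C\beta/2\le1/2$, and suppose for a contradiction that $a<C\beta^2/4=\theta\beta/2$. Define the charges
$$\psi_{ui}=\frac{r_{ui}}\theta-\frac{c_{ui}}{\theta^2},\qquad\bar\psi_{ui}=\min\{1,\max\{0,\psi_{ui}\}\}.$$

**Every row receives at least $1/C$.** By (2) and $\theta\le1$,
$$\sum_i\psi_{ui}\ge\frac{\beta-s_u}\theta-\frac{\theta\beta/2-s_u}{\theta^2}\ge\frac\beta{2\theta}=\frac1C .$$
If some $\psi_{ui}\ge1$, then $\sum_i\bar\psi_{ui}\ge1\ge1/C$. Otherwise $\bar\psi_{ui}\ge\psi_{ui}$ for every $i$. In both cases,
$$\sum_i\bar\psi_{ui}\ge1/C.\tag{3}$$

**Every column supplies at most one.** Fix $i$, and let $Q=\{u:\psi_{ui}>0\}$. If $|Q|\le1$, then $\sum_u\bar\psi_{ui}\le1$. Suppose that $|Q|\ge2$.

For $u\in Q$, we have $r_{ui}h_{ui}\le c_{ui}<\theta r_{ui}$, so $h_{ui}<\theta$. Taking another $v\in Q$, inequality (1) gives $y_{ui}\le h_{vi}<\theta$. Thus $q_u=y_{ui}/\theta$ lies in $[0,1]$ for every $u\in Q$.

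Using $1-\theta\ge1/2$, then (1) and $r_{ui}\ge y_{ui}$, we obtain
$$\psi_{ui}=q_u-\frac{1-\theta}{\theta^2}c_{ui}\le q_u-\frac12\,q_u\sum_{v\in Q-u}q_v .$$
Consequently,
$$\sum_u\bar\psi_{ui}\le\sum_{u\in Q}q_u-\sum_{\{u,v\}\subseteq Q,\ u\ne v}q_uq_v\le1.\tag{4}$$
The last step is Bonferroni's inequality for independent events of probabilities $q_u$.

Summing (3) over rows and (4) over columns gives $|U|/C\le k$, contradicting $C|O|<|U|$. This proves part 1.

### B.2 Conditional Reachabilities

All conditioning events below have positive probability, because they hold when no edge is live.

**Lemma 1 (Kozma and Nitzan, 2024).** *Let $T\subseteq\mathcal V$ and $o\notin T$. For $X\subseteq T$, put $\varphi(X)=P(o\leftrightarrow X\mid X\nleftrightarrow T\setminus X)$. Then, for disjoint $X,Y\subseteq T$,*
$$\varphi(X\cup Y)\ge\varphi(X)+\varphi(Y).$$

*Proof.* Let $Z=T\setminus(X\cup Y)$, and let $H$ be the event that $X$, $Y$ and $Z$ are pairwise disconnected.

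Condition on $X\nleftrightarrow Y\cup Z$. The indicator of $o\leftrightarrow X$ is nondecreasing in $E_X$, and that of $Y\nleftrightarrow Z$ is nonincreasing in $E_{Y\cup Z}$. Assumption 1 gives $P(o\leftrightarrow X\mid H)\ge\varphi(X)$. Similarly, $P(o\leftrightarrow Y\mid H)\ge\varphi(Y)$.

Now condition on $X\cup Y\nleftrightarrow Z$. The indicators of $o\leftrightarrow X\cup Y$ and $X\leftrightarrow Y$ are both nondecreasing in $E_{X\cup Y}$. Hence $P(o\leftrightarrow X\cup Y\mid H)\le\varphi(X\cup Y)$.

On $H$, the events $o\leftrightarrow X$ and $o\leftrightarrow Y$ are disjoint. The three inequalities therefore give the claim. $\blacksquare$

Let $\varphi_i$ be the function of Lemma 1 for $o=o_i$ and $T=S_0\cup U\cup A_{i-1}$. Put $x_{ui}=\varphi_i(\{u\})$. The lemma implies
$$\sum_{u\in U}x_{ui}\le\varphi_i(U)\le1.\tag{5}$$

For $u\in U$, define
$$B_u=S_0\cup(U-u),\qquad I_u=P(u\nleftrightarrow B_u),\qquad J_u=P(u\nleftrightarrow B_u\cup O).$$
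Then $1-a\le I_u$ and $0<J_u\le\min\{I_u,\delta\}$. Since $x_{ui}=P(u\leftrightarrow o_i\mid u\nleftrightarrow B_u\cup A_{i-1})$, the chain rule gives
$$J_u=I_u\prod_{i=1}^k(1-x_{ui}).\tag{6}$$

By (5), some $u$ has $\sum_ix_{ui}\le k/|U|$. For this $u$, equation (6) gives $\delta\ge I_u(1-k/|U|)$. This proves part 2.

### B.3 A Telescoping Inequality

**Lemma 2.** *For every $u\in U$,*
$$I_uJ_u\le\prod_{i=1}^k\left(1-\frac{x_{ui}}{1-\varphi_i(B_u)}\right),$$
*and every factor lies in $(0,1]$.*

*Proof.* Write $B=B_u$, and define the positive numbers
$$\Lambda_i=\frac{P(B\nleftrightarrow A_i+u)}{P(B+u\nleftrightarrow A_i)},\qquad i=0,\dots,k.$$
Then $\Lambda_0=I_u$. Passing from $i-1$ to $i$ multiplies the numerator by $1-\varphi_i(B)$ and the denominator by $1-\varphi_i(B+u)$. By Lemma 1,
$$0<\frac{\Lambda_{i-1}}{\Lambda_i}=\frac{1-\varphi_i(B+u)}{1-\varphi_i(B)}\le1-\frac{x_{ui}}{1-\varphi_i(B)}.\tag{7}$$

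The events $B\nleftrightarrow O$ and $u\nleftrightarrow O$ are both nonincreasing in $E_O$. Assumption 1 with $X=O$ and $Y=\emptyset$, applied to their complements, gives
$$P(B+u\nleftrightarrow O)\ge P(B\nleftrightarrow O)\,P(u\nleftrightarrow O).$$
The numerator of $\Lambda_k$ is at most $P(B\nleftrightarrow O)$. Hence $\Lambda_k\le1/P(u\nleftrightarrow O)\le1/J_u$, and so $I_uJ_u\le\Lambda_0/\Lambda_k$. Multiplying (7) over $i$ proves the lemma. $\blacksquare$

### B.4 Completing the Proof

Fix $\tau\in(0,1/2]$. Say that $v\in U$ *owns* the index $i$ if $x_{vi}>1-\tau$.

By (5), each index has at most one owner, so there are at most as many owners as owned indices. Since $|U|>k$, the non-owners outnumber the unowned indices. Averaging (5) over the non-owners gives a non-owner $u$ with
$$\sum_{i\text{ unowned}}x_{ui}\le1,\qquad x_{ui}\le1-\tau\ \text{ for all }i.$$

**Unowned indices.** On the polytope $\{0\le x_i\le1-\tau,\ \sum_ix_i\le1\}$, the concave function $\sum_i\ln(1-x_i)$ is minimized at a vertex. Since $1-\tau\ge1/2$, a nonzero vertex has either the single nonzero coordinate $1-\tau$, or the two nonzero coordinates $1-\tau$ and $\tau$. Therefore
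$$\prod_{i\text{ unowned}}(1-x_{ui})\ge\tau(1-\tau).\tag{8}$$

**Owned indices.** If $v$ owns $i$, then $v\in B_u$, so Lemma 1 gives $\varphi_i(B_u)\ge x_{vi}>1-\tau$. The $i$-th factor in Lemma 2 is thus at most $1-x_{ui}/\tau$. By Bernoulli's inequality, this is at most $(1-x_{ui})^{1/\tau}$. All other factors are at most one, so
$$\prod_{i\text{ owned}}(1-x_{ui})\ge(I_uJ_u)^\tau\ge J_u^{2\tau}.\tag{9}$$

Substituting (8) and (9) into (6) gives
$$1-a\le I_u\le\frac{J_u^{1-2\tau}}{\tau(1-\tau)}\le\frac{\delta^{1-2\tau}}{\tau(1-\tau)}.$$

Choose $\tau=1/(2\ln(e/\delta))\le1/2$. Then $\delta^{-2\tau}=e^{1-2\tau}\le e(1-\tau)$, because $e^{-2\tau}\le1-\tau$ on $[0,1/2]$. Hence $1-a\le e\delta/\tau=2e\,\delta\ln(e/\delta)$. This proves part 3. $\blacksquare$

## C. Proof of Theorem 3

Given the current set $S$, an iteration uses only quantities $F(S+v-u,u)$ with $v\notin S_0\cup S$ and $u\in S+v$. There are at most $n^2$ of them. By Hoeffding's inequality, each estimate has error above $\xi/8$ with probability at most
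$$2e^{-M\xi^2/32}\le\frac{\zeta}{n^2N}.$$
With probability at least $1-\zeta$, all estimates in all iterations are therefore accurate to $\xi/8$. Assume this event.

By Theorem 1, every exchange increases $f$ by more than $\xi/2-2\xi/8=\xi/4$. Since $0\le f\le K'$, the stopping test succeeds within $N$ iterations.

Consider the last iteration, and let $a=\max_{u\in U}F(U-u,u)$. For every $w\notin S_0\cup S$,
$$F(S,w)\ge\widehat F(S,v)-\frac\xi8\ge\max_{u\in U}\widehat F(U-u,u)-\frac{5\xi}8\ge a-\frac{3\xi}4 .$$
The remaining nodes have access one, so $W(S)\ge a-\xi$.

Now apply Theorem 2 to this set $U$ of size $K'+1$ and an optimal seed set $O$, with $\beta=\mathrm{OPT}$ and $C=\min\{K'/K,\,1/\mathrm{OPT}\}$. This gives all the stated bounds.

For the running time, one IC sample and its components take $O(n+m)$ time to compute. Counting the nodes of $S_0\cup S$, and then of $S_0\cup U$, in each component gives all the required indicators in $O(n)$ further time. The total is $O(NM(n+m))$. $\blacksquare$

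## D. Proof of Theorem 4

Satisfiability is NP-complete when each clause has at most three literals and each variable occurs at most three times (Tovey, 1984). We use the standard reduction to dominating set.

For each variable $x$, create a triangle on nodes $x,\bar x,t_x$. For each clause, create a node adjacent to its literals. Give every edge probability $\beta$, and let $K$ be the number of variables. The maximum degree is at most five.

If the formula is satisfiable, seed the true literals. Every node is then a seed or adjacent to one, so $\mathrm{OPT}\ge\beta$.

Suppose the formula is unsatisfiable, and let $|S|\le K$. We claim that some node $w$ of degree at most three has no seed within distance one, and has at most three paths of length two to seeds.

- If the triangle of some variable $x$ contains no seed, take $w=t_x$. A path of length two from $w$ to a seed must end at a clause node, and $x$ occurs at most three times.
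- Otherwise, every triangle contains exactly one seed, and no clause node is seeded. The seeded literals are consistent, so some clause contains none of them. Take $w$ to be that clause. Each of its literals is adjacent to exactly one seed.

At most $3\cdot4^{\ell-1}$ simple paths of length $\ell$ start at $w$. A union bound gives
$$F(S,w)\le3\beta^2+\sum_{\ell\ge3}3\cdot4^{\ell-1}\beta^\ell=3\beta^2+\frac{48\beta^3}{1-4\beta}\le4\beta^2,$$
where the last step uses $\beta\le1/52$. $\blacksquare$

## E. Tightness of Theorem 2

Fix $\beta\in(0,1)$ and positive integers $L$ and $D$. Let $S_0=\emptyset$ and $\delta=1-\beta$. For $\ell=0,\dots,L$, put
$$p_\ell=\frac{\beta\ell}L,\qquad\lambda_\ell=\ln\frac{1-p_\ell}\delta .$$

Build a tree starting from one node of $U$ at level $0$. Join each node of $U$ at level $\ell<L$ to $D$ new nodes of $O$, by edges of probability $1-e^{-\lambda_\ell/D}$. Join each of these to one new node of $U$ at level $\ell+1$, by an edge of probability $p_{\ell+1}$.

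Then $|U|=|O|+1$. A node $u\in U$ at level $\ell$ has
$$1-F(O,u)=(1-p_\ell)e^{-\lambda_\ell}=\delta .$$
As $D\to\infty$, the probability $1-F(U-u,u)$ tends to $e^{-\lambda_\ell p_{\ell+1}}$ for $\ell<L$, and to one for $\ell=L$. Letting $L\to\infty$ afterwards gives
$$1-a\ \longrightarrow\ \min_{0\le p\le\beta}\left(\frac\delta{1-p}\right)^p .$$

As $\beta\to0$, we have $p\ln((1-p)/\delta)=p(\beta-p)(1+O(\beta))$ uniformly over $p\in[0,\beta]$. The limiting value of $a$ is therefore $(1+O(\beta))\beta^2/4$, so the constant in part 1 is optimal.

Finally, with $s=1-p$,
$$\left(\frac\delta{1-p}\right)^p=\delta\,s^s\,\frac{e^{s\ln(1/\delta)}}s\ge\delta\,e^{-1/e}\cdot e\ln\frac1\delta\ge\delta\ln\frac1\delta .$$
Thus part 3 is optimal up to a constant factor. $\blacksquare$
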